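\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\rem}{\medskip\noindent{\bf Remark: }}

\title{Deterministic Designs with Short Proofs: Autocorrelation of Third Order Chirps and Toeplitz Sensing Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Saligrama's theorem that, for every quadratic irrational $\alpha$, the worst-case autocorrelation of the chirp $\exp(2\pi i\alpha t^3)$ over a window of length $n$ is $O(n^{-1/4})$. The proof uses the geometric series, Liouville's inequality and one comparison with a nearest fraction. It needs no continued fractions, Ostrowski expansions or quoted estimates for exponential sums, and it does not use Dirichlet's approximation theorem. The constants are explicit and no logarithm is lost. The same estimate gives the associated Toeplitz matrices the restricted isometry property (RIP) of order $n^{\sigma}$ for every $\sigma<1/3$. We do not recover the order $n^{3/8}/\log n$ that the original paper also asserts for the golden ratio, and we show that a counting step in the argument for it is incorrect.
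\end{abstract}

\section{Introduction}

A probing signal for radar, channel estimation or system identification should be nearly orthogonal to its own shifts. The shifts form the columns of a Toeplitz matrix. When the unknown impulse response is sparse, one wants this matrix to have the restricted isometry property \cite{ct}. Random inputs achieve this with high probability \cite{haupt}, and deterministic designs with polynomial phases have been analyzed through Weyl sums \cite{da}.

Saligrama \cite{sal} proposed one infinite sequence to serve all window lengths, namely the third order chirp with a quadratic irrational coefficient. His main theorem \cite[Theorem 2]{sal} states that its autocorrelation is $O(n^{-1/4})$ at all nonzero lags up to a fixed multiple of the window length $n$. (A journal version appeared as \cite{sal2}. Our numbering and comments refer only to \cite{sal}.) The proof reduces the problem to a sum of reciprocals of distances to the nearest integer. It then expands each summation index in the Ostrowski system of a continued fraction, sorts the indices by their lowest nonzero digit, and bounds the size and contribution of each class. As written, it arrives at $O((\log n/n)^{1/4})$.

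Number theory offers other routes. The textbook form of Weyl's inequality \cite[Chapter 2]{vaughan} loses at least a logarithm. Sharp bounds for quadratic sums were obtained by Fiedler, Jurkat and K\"orner \cite{fjk} from the transformation theory of theta sums, and by Bourgain \cite{bourgain} for sums with smoothed weights. Sums of reciprocals are studied in \cite{bhv}, again with Ostrowski expansions. The result closest to ours is that of Beresnevich and Leong \cite[Theorem 4]{bl}. Taken with exponent $1/2$, it could replace our Lemma~\ref{lem:sum} in proving the rate $n^{-1/4}$. Its proof is a case analysis based on a refined three distance theorem, which in turn uses continued fractions.

In this paper we avoid all of this machinery. We compare the relevant frequency with the \emph{nearest} fraction whose denominator is at most the window length. Minimality and the triangle inequality then supply, in one line, both lower bounds that the proof needs. A geometric mean removes the logarithm. The other ingredients are classical: differencing is due to Weyl \cite{weyl} and is also the first step in \cite{sal}, splitting into residue classes is standard \cite{vaughan,bl}, and Proposition~\ref{prp:liouville} is Liouville's. Our contribution is the short argument, and we do not claim that the underlying estimate for quadratic sums is new.

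Section~\ref{sec:setup} fixes the definitions. Section~\ref{sec:design} states the main theorem and contains its entire proof. Section~\ref{sec:rip} applies the estimate to Toeplitz matrices, and Section~\ref{sec:disc} closes with comments on scope.

\section{Problem Setup}\label{sec:setup}

Let $\{u_t\}_{t\in\mathbb Z}$ be an input with $|u_t|=1$. A \emph{window} is a finite set $W$ of consecutive integers. With $*$ denoting complex conjugation, put
\[
S(W,\tau)=\sum_{s\in W}u_su^*_{s+\tau}.
\]
The following notions are those of \cite{sal}.

\begin{definition}
The autocorrelation function (ACF) and the aperiodic ACF are
\[
r_u^n(t,\tau)=\frac1n\sum_{s=t}^{t+n}u_su^*_{s+\tau},
\qquad
\tilde r_u^n(\tau)=\frac1n\sum_{s=0}^{n-\tau}u_su^*_{s+\tau}.
\]
Fix $\lambda>0$. The input has the \emph{polynomial decay (PDACF) property} with exponent $\gamma$ if there is a constant $C$ such that
\[
\left|\frac{r_u^n(t,\tau)}{r_u^n(t,0)}\right|\le Cn^{-\gamma}
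\quad\text{for all } n\ge1,\ \text{all } t,\ \text{and } 0<|\tau|\le\lambda n.
\]
The \emph{aperiodic PDACF property} is the same bound for $|\tilde r_u^n(\tau)/\tilde r_u^n(0)|$, $1\le\tau\le n$.
\end{definition}

A system with impulse response $g\in\mathbb C^p$ produces the output $Ug$, where $U$ is a Toeplitz matrix with $p$ columns. For $n$ steady state observations, and for a zero-padded input of length $n$, the entries are respectively
\begin{equation}\label{eq:toep}
U_{ij}=u_{p+i-j}\quad(1\le i\le n),
\qquad
U_{ij}=\begin{cases}u_{i-j},&0\le i-j<n\\0,&\text{otherwise}\end{cases}
\quad(1\le i<n+p).
\end{equation}
In both cases every column has norm $\sqrt n$.

\begin{definition}
Let $\delta_k$ be the least $\delta$ such that every principal submatrix of $U^*U/n$ of size at most $k$ has its eigenvalues in $[1-\delta,1+\delta]$. The matrix $U$ has the \emph{RIP of order $k$} if $\delta_k<1$.
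\end{definition}

The inner product of two columns $\tau$ apart has modulus $|S(W,\tau)|$ for some window with $|W|\le n$. Suppose that $|S(W,\tau)|\le n\rho(\tau)$ for all such windows and all $1\le\tau\le p$. Each lag occurs at most twice in a row of $U^*U$, so Gershgorin's theorem gives
\begin{equation}\label{eq:gersh}
\delta_k\le2\max_{J\subseteq\{1,\dots,p\},\ |J|\le k}\ \sum_{\tau\in J}\rho(\tau).
\end{equation}

\section{Sequence Design}\label{sec:design}

Write $e(x)=\exp(2\pi ix)$, and let $\|x\|$ be the distance from $x$ to the nearest integer. From now on the input is the third order chirp
\[
u_t=e(\alpha t^3),
\]
where $\alpha$ is a real quadratic irrational.

\begin{theorem}\label{thm:main}
There is a constant $C_\alpha$ such that, for every integer $N\ge1$, every window with $|W|\le N$ and every integer $\tau\ne0$,
\begin{equation}\label{eq:main}
|S(W,\tau)|^2\le10N\log(2N)+C_\alpha N\sqrt{|\tau|}.
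\end{equation}
In particular, the chirp has the PDACF property with $\gamma=1/4$ for every $\lambda>0$, and the aperiodic PDACF property with $\gamma=1/4$.
\end{theorem}

\rem For the golden ratio the proof gives $C_\alpha\le12$.

\medskip
The proof has three steps. The first is the only one that uses the fact that $\alpha$ is quadratic.

\begin{proposition}\label{prp:liouville}
For every real quadratic irrational $\beta$ there is a $c>0$ such that $m\|m\beta\|\ge c$ for all integers $m\ge1$.
\end{proposition}

\begin{proof}
Let $A(x-\beta)(x-\beta')$ be a polynomial with integer coefficients and $A>0$. Let $b$ be the integer nearest to $m\beta$. Both roots are irrational, so the integer $A(b-m\beta)(b-m\beta')$ is nonzero. Hence
\[
1\le A\|m\beta\|\left(m|\beta-\beta'|+\tfrac12\right),
\]
and we may take $1/c=A(|\beta-\beta'|+\frac12)$.
\end{proof}

The second step turns the correlation into geometric series.

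\begin{lemma}\label{lem:diff}
If $|W|\le N$, $\tau\ne0$ and $\omega=6\alpha\tau$, then
\[
|S(W,\tau)|^2\le N+2\sum_{h=1}^N\min\left(N,\frac1{2\|h\omega\|}\right).
\]
\end{lemma}

\begin{proof}
Put $z_s=u_su^*_{s+\tau}=e(-\alpha(3\tau s^2+3\tau^2s+\tau^3))$. Expanding the square gives
\[
|S(W,\tau)|^2\le N+2\sum_{h=1}^N\Bigl|\sum_{s\in W\cap(W-h)}z_{s+h}z_s^*\Bigr|.
\]
Now $z_{s+h}z_s^*$ equals $e(-h\omega s)$ times a factor of modulus one that does not depend on $s$. The inner sum is therefore a geometric series. Its modulus is at most $N$, and also at most $1/|\sin(\pi h\omega)|\le1/(2\|h\omega\|)$.
\end{proof}

The third step takes the place of the continued fraction analysis in \cite{sal}.

\begin{lemma}\label{lem:sum}
For every irrational $\omega$ and integer $N\ge1$ there is an integer $q$ with $1\le q\le N$ such that
\[
\sum_{h=1}^N\min\left(N,\frac1{2\|h\omega\|}\right)
\le4N\log(2N)+\frac{\sqrt2\,N}{\sqrt{q\|q\omega\|}}.
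\]
\end{lemma}

\begin{proof}
Among the fractions with denominator at most $N$, let $a/q$, in lowest terms, be the nearest to $\omega$. Put $\eta=|\omega-a/q|$. For $1\le h\le N$, the number $\|h\omega\|/h$ is the distance from $\omega$ to the nearest fraction with denominator $h$. Hence $\|q\omega\|=q\eta$, and
\begin{equation}\label{eq:key}
h\eta\le\|h\omega\|,
\qquad
\|ha/q\|\le\|h\omega\|+h\eta\le2\|h\omega\|.
\end{equation}

For the multiples $h=jq$, bound the minimum by the geometric mean of its two entries and use the first part of \eqref{eq:key}. Since $\sum_{1\le j\le x}j^{-1/2}\le2\sqrt x$, these terms contribute at most
\[
\sum_{1\le j\le N/q}\sqrt{\frac N{2jq\eta}}
\le\frac{\sqrt2\,N}{\sqrt{q^2\eta}}
=\frac{\sqrt2\,N}{\sqrt{q\|q\omega\|}}.
\]

For the other $h$, use the second part of \eqref{eq:key}. As $a$ is coprime to $q$, the product $ha$ falls in each nonzero residue class modulo $q$ at most $\lceil N/q\rceil\le2N/q$ times. These terms contribute at most
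\[
\frac{2N}q\sum_{b=1}^{q-1}\frac1{\|b/q\|}
\le4N\sum_{1\le b\le q/2}\frac1b
\le4N\log(2N).\qedhere
\]
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:main})]
Let $\beta=6\alpha$. Take $q$ from Lemma~\ref{lem:sum} with $\omega=\tau\beta$, and put $m_\tau=q|\tau|$. Since $1\le2\log(2N)$ and $2\sqrt2\le3$, the two lemmas give
\begin{equation}\label{eq:fine}
|S(W,\tau)|^2\le10N\log(2N)+3N\sqrt{\frac{|\tau|}{m_\tau\|m_\tau\beta\|}}.
\end{equation}
Proposition~\ref{prp:liouville} now yields \eqref{eq:main} with $C_\alpha=3/\sqrt c$. For the golden ratio, $\beta=3+3\sqrt5$ is a root of $x^2-6x-36$, so $1/c=6\sqrt5+\frac12<14$ and $C_\alpha<12$.

Finally take $N=n+1$. Each normalized autocorrelation in Definition 1 has the form $S(W,\tau)/N$ with $|W|\le N$. Since $10\log(2N)\le11\sqrt N$, for $0<|\tau|\le\lambda n$ we obtain
\[
\frac{|S(W,\tau)|}N\le\bigl(11+C_\alpha\sqrt\lambda\bigr)^{1/2}\,n^{-1/4}.
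\]
The aperiodic case is covered by $\lambda=1$.
\end{proof}

\section{Matrices with RIP Property}\label{sec:rip}

For $p\le\lambda n$, Theorem~\ref{thm:main} and \eqref{eq:gersh} give $\delta_k=O(kn^{-1/4})$. This recovers the RIP of order a constant times $n^{1/4}$ that \cite{sal} deduces from the decay theorem. The finer bound \eqref{eq:fine} gives more, because few lags come close to the worst case. The idea of counting these lags with the divisor function is taken from \cite{sal}.

\begin{theorem}\label{thm:rip}
Fix $\lambda,\epsilon>0$, and let $U$ be either matrix in \eqref{eq:toep} with $p\le\lambda n$. Then
\[
\delta_k=O\bigl(k^{3/4}n^{-1/4+\epsilon}\bigr),
\]
with a constant depending only on $\alpha$, $\lambda$ and $\epsilon$. Consequently, for each $\sigma<1/3$, the matrix $U$ has the RIP of order $n^\sigma$ once $n$ is large enough.
\end{theorem}

We need the divisor bound: for every $\epsilon>0$, a positive integer $m$ has $O_\epsilon(m^\epsilon)$ divisors \cite[Theorem 315]{hw}. We also need the following classical estimate, in which again $\beta=6\alpha$.

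\begin{lemma}\label{lem:log}
For $X\ge1$ we have $\sum_{1\le m\le X}(m\|m\beta\|)^{-1}=O(\log^2(2X))$.
\end{lemma}

\begin{proof}
Let $M$ be a positive integer. By Proposition~\ref{prp:liouville}, the points $m\beta$ with $0\le m<2M$ are pairwise at least $c/(2M)$ apart modulo one. On either side of $0$, the $j$th of them is thus at distance at least $jc/(2M)$ from $0$. Hence
\[
\sum_{M\le m<2M}\frac1{m\|m\beta\|}
\le\frac2M\sum_{j=1}^{2M}\frac{2M}{cj}=O(\log(2M)).
\]
Now sum over the powers of two $M\le X$.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:rip})]
Apply \eqref{eq:fine} with $N=n$. The integer $m_\tau$ does not depend on $W$, so \eqref{eq:gersh} holds with
\[
\rho(\tau)^2=\frac1n\left(10\log(2n)+3\sqrt{\frac p{m_\tau\|m_\tau\beta\|}}\right).
\]
For $1\le\tau\le p$, the lag $\tau$ divides $m_\tau$, and $m_\tau\le np\le\lambda n^2$. By the divisor bound, any given integer equals $m_\tau$ for $O(n^{2\epsilon})$ lags. Lemma~\ref{lem:log} therefore gives
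\[
\sum_{\tau=1}^p\rho(\tau)^4
\le\frac p{n^2}\left(200\log^2(2n)+18\sum_{\tau=1}^p\frac1{m_\tau\|m_\tau\beta\|}\right)
=O(n^{-1+4\epsilon}).
\]
By \eqref{eq:gersh} and H\"older's inequality, $\delta_k\le2k^{3/4}\bigl(\sum_\tau\rho(\tau)^4\bigr)^{1/4}$, and the bound follows.
\end{proof}

\rem For the golden ratio, \cite[Theorem 5]{sal} asserts the larger order $n^{3/8}/(\sqrt\lambda\log n)$. We neither prove nor disprove that assertion. The argument given for it uses, for $\frac12\le\theta<\theta'\le1$, the set
\[
\mathcal C=\bigl\{1\le m\le n^{1+\theta'}:\ n^{-1-\theta'}\le\|m\alpha\|\le n^{\theta-2}\bigr\},
\]
and bounds its size by about $n^{0.78(\theta+\theta'-1)}$. This bound is false.

To see this, cut the circle into $\lceil n^{2-\theta}\rceil$ equal arcs. One arc contains at least $\frac12n^{\theta+\theta'-1}$ of the points $m\alpha$ with $0\le m\le n^{1+\theta'}$. Subtracting the least of these indices from the others gives distinct positive integers $m\le n^{1+\theta'}$ with $\|m\alpha\|\le n^{\theta-2}$. By Proposition~\ref{prp:liouville} applied to $\alpha$, the corresponding points are at least $cn^{-1-\theta'}$ apart, so only $O(1)$ of them have $\|m\alpha\|<n^{-1-\theta'}$. Thus
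\[
|\mathcal C|\ge\tfrac12n^{\theta+\theta'-1}-O(1).
\]
With $1$ in place of $0.78$, the closing condition of that argument reads $2\theta-1\le\theta/2$, that is, $\theta\le2/3$. The resulting RIP exponent $\theta/2$ is $1/3$, in agreement with Theorem~\ref{thm:rip}.

\section{Discussion}\label{sec:disc}

The arithmetic of $\alpha$ enters only through Proposition~\ref{prp:liouville}. Both theorems therefore hold for every badly approximable $\alpha$, meaning that $\inf_{m\ge1}m\|m\alpha\|>0$, since this property passes from $\alpha$ to $6\alpha$.

The bounds also survive a Doppler offset. Multiplying $z_s$ by $e(\nu s)$ changes $z_{s+h}z_s^*$ by a factor of modulus one that does not depend on $s$. Lemma~\ref{lem:diff} is unaffected, so \eqref{eq:main} holds for $\sum_{s\in W}u_su^*_{s+\tau}e(\nu s)$ with the same constants for every real $\nu$.

Theorem~\ref{thm:main}, like \cite[Theorem 2]{sal}, concerns the complex chirp. A remark in \cite{sal} extends it without proof to the real and imaginary parts. Their correlations also involve the cubic sum $\sum_su_su_{s+\tau}$, which we have not treated.

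\end{document}
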